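\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{A Gorin--Shkolnikov identity for the Brownian snake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\eqd}{\stackrel{(d)}{=}}
\newcommand{\Aut}{\operatorname{Aut}}

\begin{document}
\maketitle

\begin{abstract}
The Gorin--Shkolnikov identity relates the area of a Brownian excursion to the integral of its squared local time. We prove a counterpart for the one-dimensional Brownian snake driven by a normalized excursion. Let $A$ be the mean height of the head of the snake above its minimum, that is, the mean distance from a typical point in the Brownian sphere. Let $D$ be $3/2$ times the integral of the squared joint local time of the lifetime and the head. We show that $A-D$ has the law of the center of mass of the head, and that the pair $(A,D)$ is exchangeable. All mixed moments of $A$ and $D$ are obtained from a formal solution of the quantum Painlev\'e~I equation. Together with known recursions, this expresses the asymptotic constants for maps on all closed surfaces, orientable or not, through the moments of $A-D$ and $2A-D$.
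\end{abstract}

\section{Introduction}

Let $r=\{r_t\}_{0\le t\le 1}$ be a normalized Brownian excursion, and let $Z=\{Z_t\}_{0\le t\le 1}$ be the head of the Brownian snake with lifetime $r$. Given $r$, this is the continuous centered Gaussian process with covariance $\min_{[s,t]}r$ for $s\le t$. Write $L$ for the total local time of the planar process $(r,Z)$, so that
\[
 \int_0^1 f(r_t,Z_t)\,dt=\int_0^\infty\!\!\int_\R f(s,x)\,L_{s,x}\,dx\,ds
\]
for all Borel $f\ge0$. It is the space-time density of a super-Brownian excursion conditioned to have total occupation mass one. We study the two random variables
\begin{equation}\label{AD}
 A:=\int_0^1(Z_t-\min Z)\,dt,\qquad
 D:=\frac32\int_0^\infty\!\!\int_\R (L_{s,x})^2\,dx\,ds .
\end{equation}
In the Brownian sphere constructed from $(r,Z)$, the numbers $Z_t-\min Z$ are the distances from a point distributed according to the volume measure (see \cite{lg2}). Thus $A$ is the mean distance from a typical point.

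Gorin and Shkolnikov \cite[Corollary~2.15]{gs} discovered an identity for $r$ itself. By Vervaat's theorem it can be written, for a standard Brownian bridge $b$ with total local time $l$, as
\begin{equation}\label{GS}
 \int_0^1(b_t-\min b)\,dt-\frac12\int_\R(l_x)^2\,dx\eqd\int_0^1b_t\,dt .
\end{equation}
They deduced it from the case $\beta=2$ of a trace formula for the stochastic Airy semigroup. For general $\beta$ that formula involves the joint law of the two terms on the left. Hariya \cite{har} derived \eqref{GS} from Jeulin's identity, which also shows that these two terms have the same law. Extensions to reflected bridges, meanders and continuous-state branching processes are given in \cite{gls,cla,tan}. In all of them the local time has a single space parameter and solves a stochastic equation in that parameter.

Our main result is that \eqref{GS} has an exact counterpart for the snake, and that the two terms play symmetric roles.

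\begin{thm}\label{main}
The random variables \eqref{AD} satisfy
\[
 \mathrm{(i)}\quad A-D\eqd\int_0^1Z_t\,dt,\qquad\qquad
 \mathrm{(ii)}\quad (A,D)\eqd(D,A).
\]
\end{thm}

Up to a scale factor, the right-hand side of (i) is the center of mass of the integrated super-Brownian excursion, whose moments were found by Chassaing and Janson \cite{cj}.

We deduce Theorem~\ref{main} from a description of all mixed moments of $A$ and $D$. For $\tau>0$ put $q=\sqrt{\tau/3}$ and $\lambda=2\tau/3=2q^2$, and for $u\ge q$ put
\[
 U(u)=\tfrac23(u^3-\tau u),\qquad \omega(u)=\sqrt{\tfrac23(u+2q)},\qquad y(u)=-(u-q)\,\omega(u).
\]
Then $y^2=U(u)-U(q)$. We write $\kappa=\omega(q)=\sqrt{2q}$. A \emph{series} will mean a formal power series in two variables $h,k$. An integer subscript on a series denotes its homogeneous part of that degree, subscripts such as $u,\tau$ denote partial derivatives, and limits are taken coefficient by coefficient. Consider the equation
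\begin{equation}\label{QP}
 kR_\tau=\E_u,\qquad \E:=R^2+hR_u-U,\qquad R_0=y,
\end{equation}
for a series $R$ whose coefficients are functions of $(u,\tau)$. In degree $n\ge1$ it expresses $\partial_u(yR_n)$ through $R_0,\dots,R_{n-1}$. As $y$ has a simple zero at $q$, there is exactly one solution whose coefficients stay bounded as $u\downarrow q$, and these coefficients are smooth on $\{u\ge q\}$. The same uniqueness holds when $(h,k)$ is restricted to a line through the origin. With $R=h\,\partial_u\log\Psi$, equation \eqref{QP} corresponds to the quantum Painlev\'e~I equation $hk\Psi_\tau=h^2\Psi_{uu}-U\Psi$.

\begin{thm}\label{mom}
The variables $A$ and $D$ have moments of all orders, and the series
\begin{equation}\label{w}
 w(h,k):=-\frac1{2\sqrt{2\pi}}\sum_{n\ge0}
 \frac{\Gamma(\frac{5n-2}4)}{n!}\,\lambda^{\frac{2-5n}4}
 \Bigl(\frac23\Bigr)^n\ex\bigl[(kA+hD)^n\bigr]
\end{equation}
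is given by $w(h,k)=\frac32\lim_{u\to\infty}\E_\tau$.
\end{thm}

We shall see that these moments determine the joint law. The line $k=-h$ gives Theorem~\ref{main}(i). The line $k=-2h$ is also solvable, and leads to the constants in the asymptotic enumeration of non-orientable maps (Proposition~\ref{maps}).

Several ideas in the proofs come from elsewhere. The use of connected graphs to interpret moments of excursion functionals goes back to Spencer \cite{spe}, and gluing points of equal height appears in \cite{ms}. Our Lemma~\ref{graph} is a form of the perturbative equivalence of Parisi and Wu \cite{pw}. That the Lax pair of a Painlev\'e equation solves the corresponding quantum equation with $k=-h$ is due to Suleimanov \cite{sul}. A symmetry in $(h,k)$ is a familiar feature of the partition functions attached to quantum Painlev\'e equations in physics (see \cite{bst}), and the two-variable system by which we prove it is modelled on ratios of characteristic polynomials of $\beta$-ensembles \cite{dl}.

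\section{Proof of Theorem~\ref{mom}}

Let $\N_\xi$ be the excursion measure of the Brownian snake started at $\xi$, with duration $\sigma$, lifetime $\zeta$ and head $Z$; see \cite{lg}. It is normalized by $\N_\xi(\sigma\in ds)=ds/(2\sqrt{2\pi s^3})$. Given $\sigma$, the process $(\zeta_{\sigma t},Z_{\sigma t})$ is distributed as $(\sigma^{1/2}r_t,\xi+\sigma^{1/4}Z_t)$ for the normalized snake. We define $A$ and $D$ under $\N_\xi$ using the time interval $[0,\sigma]$. Both scale as $\sigma^{5/4}$, so that, once the moments are known to be finite,
\begin{equation}\label{wN}
 w(h,k)=\N_0\Bigl(1-\exp\bigl\{-\lambda\sigma+\tfrac23(kA+hD)\bigr\}\Bigr)
\end{equation}
as a series.

For $x\in\R$ and $u\in(q,\infty]$ let
\[
 \psi(\xi)=q+\frac{3q}{\sinh^2(\kappa(\xi-x+c))},\qquad \xi>x,
\]
where $c\ge0$ is chosen so that $\psi(x)=u$. Then $\psi''/2=2\psi^2-\lambda$, and $\psi'(x)=2y(u)$ if $u<\infty$. We also allow $x=-\infty$, with $\psi\equiv q$. For $u=\infty$ it is known \cite{del} that
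\[
 \psi(\xi)=\N_\xi\bigl(1-e^{-\lambda\sigma}\ind_{\{\min Z>x\}}\bigr).
\]
This gives $\N_0(e^{-\lambda\sigma}|\min Z|^n)\le C^nn!$ for $n\ge3$. By scaling, the normalized snake satisfies $\ex|\min Z|^n\le C_1^nn!/\Gamma(\frac{n-2}4)$. Hence $\max|Z|$, $A$ and $\int_0^1Z_t\,dt$ have all exponential moments.

Let $K_t(\xi,\eta)$ be the transition density of Brownian motion killed at $x$ and at rate $4\psi$, and let $G=\int_0^\infty K_t\,dt$. Since $\psi\ge q$,
\begin{equation}\label{Gb}
 0\le G(\xi,\eta)\le G_*(\xi,\eta):=(2\kappa)^{-1}e^{-2\kappa|\xi-\eta|}.
\end{equation}
As $u\uparrow\infty$, the kernel $G$ decreases to its value at $u=\infty$.

We use the standard moment formula for the snake. For $u=\infty$ and Borel $f_i\ge0$,
\begin{multline}\label{tree}
 \N_\xi\Bigl(e^{-\lambda\sigma}\ind_{\{\min Z>x\}}\prod_{i=1}^n\int_0^\sigma f_i(\zeta_t,Z_t)\,dt\Bigr)\\
 =4^{n-1}\sum_T\int\prod_{i=1}^nf_i(s_i,\xi_i)\prod_{e\in T}K_{t_e}(\xi_{e^-},\xi_{e^+})\,dt_e\,d\xi_{e^+}.
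\end{multline}
Here $T$ runs over the trees with a root of degree one placed at $\xi$, with $n$ numbered leaves, and with $n-1$ vertices of degree three. The edge $e$ has length $t_e$ and leads from $e^-$ to $e^+$, and leaf $i$ has position $\xi_i$ and distance $s_i$ from the root. Indeed, the subtree spanned by $n$ points has edge lengths distributed by Lebesgue measure, and the remaining subtrees are Poisson with intensity $4\,ds\,\N_\eta$ at a point of position $\eta$; see \cite[Chapters~III--V]{lg} and \cite[Section~2]{lw}.

A \emph{diagram} is a finite connected multigraph, with loops allowed, all of whose vertices have degree one or three. Each vertex of degree one is a \emph{source}, a \emph{leg} or the \emph{root}. The legs are numbered, there is at most one root, and there is at least one leg or root. We exclude the single edge joining two legs. Automorphisms act on half-edges and fix the legs and the root.

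\begin{lem}\label{graph}
Let $u=\infty$, $-\infty\le x<\xi$ and $j+\ell\ge1$, and let $f$ be Borel of polynomial growth. Then
\begin{multline*}
 \frac1{j!\,\ell!}\,\N_\xi\Bigl(e^{-\lambda\sigma}\ind_{\{\min Z>x\}}
 \Bigl(\int_0^\sigma f(Z_t)\,dt\Bigr)^j\bigl(\tfrac23D\bigr)^\ell\Bigr)\\
 =\sum_\Gamma\frac{4^{j+2\ell-1}}{|\Aut\Gamma|}\int\prod_{\rm edges}G\prod_{\rm sources}f .
\end{multline*}
The sum is over the rooted diagrams with no legs, $j$ sources and $\ell$ independent cycles. The root is placed at $\xi$, and the other vertices are integrated over $(x,\infty)$.
\end{lem}

\begin{proof}
The integrals converge absolutely: use \eqref{Gb} on a spanning tree, and bound the other factors $G$ by constants. By polarization we may assume $f\ge0$.

Let $\gamma_\varepsilon$ be the heat kernel on $\R^2$. By Plancherel's theorem,
\[
 \int_0^\sigma\!\!\int_0^\sigma\gamma_\varepsilon(\zeta_t-\zeta_{t'},Z_t-Z_{t'})\,dt\,dt'
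 \ \uparrow\ \tfrac23D\qquad(\varepsilon\downarrow0),
\]
and the limit is finite exactly when a square integrable local time exists. Replace $\frac23D$ by this double integral and apply \eqref{tree} with $n=j+2\ell$, so that $2\ell$ of the leaves come in pairs.

Suppose that the parents of a pair have heights and positions $(s,\eta)$ and $(s',\eta')$. Integrating out the two leaves gives $\langle\pi_{s,\eta},\gamma_\varepsilon*\pi_{s',\eta'}\rangle_{L^2(\R^2)}$, where $\pi_{s,\eta}(t,\cdot)=K_{t-s}(\eta,\cdot)\ind_{\{t>s\}}$. We have
\[
 \|\pi_{s,\eta}\|^2\le\int_0^\infty e^{-8qt}(4\pi t)^{-1/2}dt<\infty .
\]
So this factor is uniformly bounded, and it converges to
\begin{equation}\label{pair}
 \langle\pi_{s,\eta},\pi_{s',\eta'}\rangle=\frac12\int_{|s-s'|}^\infty K_t(\eta,\eta')\,dt .
\end{equation}
We may let $\varepsilon\downarrow0$, by monotone convergence on the left and dominated convergence on the right.

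Regard \eqref{pair} as an edge of length $t$ joining the two parents. The tree $T$ then becomes a diagram $\Gamma$ together with a spanning tree $S$, a numbering of the sources, and a numbering and orientation of the $\ell$ edges outside $S$. These structures have no automorphisms. Hence $\sum_T$ becomes $\sum_\Gamma j!\,\ell!\,2^\ell|\Aut\Gamma|^{-1}\sum_S$, and $2^\ell$ cancels the factors $1/2$ in \eqref{pair}.

The constraints $t>|s-s'|$ say that $S$ is the tree of shortest paths from the root in $\Gamma$. For almost every choice of edge lengths, exactly one $S$ has this property. The sum over $S$ therefore removes the constraints, and the integral over each length gives a factor $G$.
\end{proof}

The case $x=-\infty$, $j=0$ shows that $D$ has moments of all orders.

Now let $x$ and $u$ be finite, and set $\varphi=\psi'/\psi'(x)$. This is the decaying solution of $\varphi''/2=4\psi\varphi$ with $\varphi(x)=1$. We have $0<\varphi(\xi)\le e^{-2\kappa(\xi-x)}$ and
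\begin{equation}\label{Gf}
 G(\xi,\eta)=2\psi'(\xi)\psi'(\eta)\int_x^{\xi\wedge\eta}\frac{ds}{\psi'(s)^2}.
\end{equation}
Put $a=-2k/3$. To define the \emph{weight} of a diagram with $\ell$ independent cycles, take a factor $-4$ for each vertex of degree three and $a\eta$ for each source at $\eta$. Take $\varphi(\eta)$ for each edge joining a leg to a vertex at $\eta$, and $G$ for each other edge. Place the root, if any, at $\xi$, integrate the sources and the vertices of degree three over $(x,\infty)$, and multiply by $h^\ell/|\Aut\Gamma|$. Define the series
\begin{align*}
 m&=\psi(\xi)+\text{total weight of the rooted diagrams with no legs},\\
 \hat R&=y(u)+\text{total weight of the unrooted diagrams with one leg}.
\end{align*}
Each coefficient is a finite sum. The definition of $m$ also makes sense for $u=\infty$, and Lemma~\ref{graph} says that
\begin{equation}\label{minf}
 m|_{u=\infty}=\N_\xi\Bigl(1-\ind_{\{\min Z>x\}}\exp\Bigl\{-\lambda\sigma-a\int_0^\sigma Z_t\,dt+\tfrac23hD\Bigr\}\Bigr).
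\end{equation}

\begin{lem}\label{pde}
For $q<u<\infty$,
\begin{gather}
 \hat R_\lambda=\int_x^\infty m_u\,d\xi,\qquad \hat R_x=a\hat R_\lambda,\label{e1}\\
 m_x+2\hat Rm_u+hm_{uu}=0,\label{e2}\\
 \hat R_x+2\hat R\hat R_u+h\hat R_{uu}=U'(u)-ax.\label{e3}
\end{gather}
\end{lem}

\begin{proof}
Differentiating the equation for $\psi$ gives $\psi_u=\varphi$ and $\psi_\lambda=\int G(\cdot,\eta)\,d\eta$. If $\partial$ is either $\partial_u$ or $\partial_\lambda$, then
\[
 \partial G(\xi,\xi')=-4\!\int\! G(\xi,\eta)\,\partial\psi(\eta)\,G(\eta,\xi')\,d\eta,\quad
 \partial\varphi=-4\!\int\! G(\cdot,\eta)\,\partial\psi(\eta)\,\varphi(\eta)\,d\eta .
\]
Since $\partial_\xi G(x,\eta)=2\varphi(\eta)$, we also have
\[
 y_u=\tfrac12\varphi'(x),\qquad y_{uu}=-4\int\varphi^3,\qquad y_\lambda=\int\varphi .
\]
The exponential bounds on $G$ and $\varphi$ justify differentiation under the integrals, here and below.

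These formulas show that $\partial_u$ attaches a new leg in all possible ways. Thus $m_u$ and $m_{uu}$ are the total weights of the rooted diagrams with one and two legs. Likewise $\hat R_u-y_u$ and $\hat R_{uu}$ are those of the unrooted diagrams with two and three legs. In the same way $\partial_\lambda$ attaches a root that is integrated over $(x,\infty)$, which proves the first identity in \eqref{e1}. After translating all variables by $x$, the series $\hat R$ depends on $x$ only through the source factors $a(x+\eta)$. Differentiating one of them turns that source into an integrated root and gives the second identity.

The derivation $\delta=\partial_x+2y\,\partial_u$ moves the boundary while keeping the function $\psi$ fixed. By \eqref{Gf},
\[
 \delta G(\xi,\eta)=-2\varphi(\xi)\varphi(\eta),\qquad \delta\varphi=-2y_u\varphi,\qquad \delta y=U'(u).
\]
On the factors $G$, therefore, $-\delta$ acts by choosing an oriented edge and cutting it into two numbered legs. The moving limit of integration contributes nothing at a vertex incident to a factor $G$, because $G$ vanishes at $x$.

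In a diagram of $m$, the cut leaves either a rooted diagram with two legs and one cycle fewer, or a rooted and an unrooted diagram with one leg each. In the second case the edge has two orientations. Hence
\[
 -\delta m=hm_{uu}+2(\hat R-y)m_u,
\]
which is \eqref{e2}. For $\hat R$ we must also differentiate $y$ and the leg. There is one boundary term, which comes from the single edge joining the leg to a source. We obtain
\[
 -\delta\hat R=-U'(u)+ax+2y_u(\hat R-y)+h\hat R_{uu}+2(\hat R_u-y_u)(\hat R-y),
\]
which is \eqref{e3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mom}]
Since $a\partial_\lambda=-k\partial_\tau$, equations \eqref{e1} and \eqref{e3} show that $\hat R|_{x=0}$ solves \eqref{QP}. Its coefficients are bounded as $u\downarrow q$, so it equals $R$. By \eqref{e1}, $\hat R=e^{ax\partial_\lambda}R$.

Fix $n\ge1$ and $x>0$. Write $m_n(\xi;x,u)$ for the part of $m$ of degree $n$, extended continuously by zero to $\xi\le x$. By \eqref{e1} and \eqref{e2},
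\[
 -\int_x^\infty m_x\,d\xi=\partial_\lambda(\hat R^2+h\hat R_u)=e^{ax\partial_\lambda}\E_\lambda-u .
\]
Integration in $x$ yields
\begin{equation}\label{fin}
 \int_0^\infty\{m_n(\xi;0,u)-m_n(\xi;x,u)\}\,d\xi=\int_0^x\bigl(e^{as\partial_\lambda}\E_\lambda\bigr)_n\,ds .
\end{equation}
For $u=\infty$ the integrand on the left is, by \eqref{minf}, an integral over the event $\{0<\min Z\le x\}$. Translate the snake so that it starts at $0$, and substitute $s=\xi+\min Z$. The integral of the head becomes $A+s\sigma$, and by \eqref{wN} the left-hand side of \eqref{fin} becomes
\begin{equation}\label{inf}
 \int_0^x\bigl(e^{as\partial_\lambda}w\bigr)_n\,ds .
\end{equation}

It remains to justify the limit $u\to\infty$. For $j+\ell=n$, let $-M(\xi;s,u)$ be the coefficient of $k^jh^\ell$ in $m_n(\xi;s,u)$. Define $M_*(\xi)$ in the same way, but on the whole line, with $G_*$ in place of $G$ and $\eta^+$ in place of $\eta$ at the sources. For $0\le s\le x$,
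\[
 0\le M(\xi;x,\infty)\le M(\xi;s,\infty)\le M(\xi;s,u)\le M_*(\xi),
\]
and $M(\xi;s,u)\downarrow M(\xi;s,\infty)$. By Lemma~\ref{graph}, the integral of $M_*(\xi)-M(\xi;x,\infty)$ over $\xi>0$ is at most a constant times
\[
 \N_0\bigl(e^{-\lambda\sigma}(x-\min Z)(A+x\sigma)^jD^\ell\bigr),
\]
which is finite by scaling, since $j+\ell\ge1$. Thus \eqref{fin} converges to \eqref{inf} for every $x>0$, by dominated convergence. Both are polynomials in $x$ of degree at most $n+1$, so their linear coefficients converge. That is, $\partial_\lambda\E_n\to w_n$. In degree zero, $\E_0=-U(q)$ and $\partial_\lambda\E_0=q=w_0$. Finally, $\partial_\lambda=\frac32\partial_\tau$.
\end{proof}

\begin{rem}
The first two steps of the recursion give $\E_1=k\omega-(h+k)\kappa$ and $\lim_{u\to\infty}\E_2=\{11(h+k)^2-hk\}/(36\kappa^4)$, and lead to
\begin{gather*}
 \ex A=\ex D=\frac{3\sqrt\pi}{2^{5/4}\,\Gamma(3/4)},\\
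 \ex[A^2]=\ex[D^2]=\frac{11}8\sqrt{2\pi},\qquad \ex[AD]=\frac{21}{16}\sqrt{2\pi}.
\end{gather*}
As an independent check, invariance under re-rooting shows that $\ex[A^2]$ is the difference of $\ex[(\min Z)^2]=\frac32\sqrt{2\pi}$ and $\ex[(\int_0^1Z_t\,dt)^2]=\frac18\sqrt{2\pi}$.
\end{rem}

\section{Proof of Theorem~\ref{main}}

We write
\[
 U[u,v]=\frac{U(u)-U(v)}{u-v}=\tfrac23(u^2+uv+v^2-\tau),
\]
and make repeated use of the identity $U[u,v]=U'(u)-\frac23(u-v)(2u+v)$.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Consider the series in $h$
\[
 z=z(\tau):=\N_0\Bigl(1-\exp\Bigl\{-\lambda\sigma+\tfrac23h\int_0^\sigma Z_t\,dt\Bigr\}\Bigr),\qquad z_0=q .
\]
Under $\N_\xi$ the same expression equals $z(\tau-h\xi)$, expanded by Taylor's formula. Apply Lemma~\ref{graph} with $x=-\infty$ and $\ell=0$, and split each tree at the neighbor of the root. This gives
\[
 z(\tau-h\xi)-q=-\int_\R G_*(\xi,\eta)\bigl\{\tfrac23h\eta+2(z(\tau-h\eta)-q)^2\bigr\}\,d\eta .
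\]
Applying $\frac12\partial_\xi^2-4q$ at $\xi=0$, we get the first Painlev\'e equation
\begin{equation}\label{PI}
 \tfrac12h^2z_{\tau\tau}=U'(z).
\end{equation}
Put $\mu=-\frac12hz_\tau$ and $H=\mu^2-U(z)$. Then $h\mu_\tau=-U'(z)$ and $H_\tau=\frac23z$.

Define a series $\chi$ in $h$ by
\begin{equation}\label{chi}
 h\chi_\tau=\chi^2-\tfrac23(u+2z),\qquad \chi_0=-\omega(u).
\end{equation}
By induction, $\chi_n$ for $n\ge1$ is a polynomial in $1/\omega(u)$ without constant term, whose coefficients are smooth in $\tau$. In particular $\chi_\tau$ and $\chi_{\tau\tau}$ tend to zero as $u\to\infty$. Set
\[
 c=2\mu\chi+(u-z)\chi^2+h\chi_u-U[u,z].
\]
Differentiating, and using \eqref{chi} and the equations for $z$ and $\mu$, we find $hc_\tau=2\chi c$. Since $\chi_0$ never vanishes, $c$ can have no nonzero term of lowest degree. Thus $c=0$. The series $\tilde R=\mu+(u-z)\chi$ has constant term $y$ and satisfies
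\begin{equation}\label{Rt}
\begin{aligned}
 \tilde R^2+h\tilde R_u-U(u)&=H+h\chi+(u-z)c=H+h\chi,\\
 h\tilde R_\tau&=c-h\chi_u=-h\chi_u .
\end{aligned}
\end{equation}
Hence $\tilde R$ is the solution of \eqref{QP} for $k=-h$. Theorem~\ref{mom} now gives
\begin{equation}\label{b2}
 w(h,-h)=\tfrac32H_\tau=z .
\end{equation}
By \eqref{wN} and scaling, $D-A$ and $\int_0^1Z_t\,dt$ have the same moments. The latter variable is symmetric and has exponential moments, so (i) follows.
\end{proof}

For (ii) we embed \eqref{QP} in a system with two variables $u,v$ that is symmetric in $h$ and $k$. In the next two lemmas all coefficients are smooth functions on $\Omega=\{(u,v,\tau):\tau>0,\ u\ge q,\ v\ge q\}$.

\begin{lem}\label{sys}
There are series $P,Q,\rho,F$ with $P_0=y(u)$ and $Q_0=y(v)$ such that
\begin{equation}\label{S}
\begin{gathered}
 P-Q=(u-v)\rho,\qquad hQ_u=kP_v,\qquad kP_\tau=F_u,\qquad hQ_\tau=F_v,\\
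 F=P^2+hP_u-h\rho-U(u)=Q^2+kQ_v-k\rho-U(v).
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Put $b=\frac23(2u+v)$ and $\Lo=k\partial_\tau-2P\partial_u-h\partial_u^2$. We first solve
\begin{equation}\label{lax}
 \Lo P=-U'(u)-h\rho_u,\qquad \Lo\rho=\rho^2-b .
\end{equation}
In degree zero take $P_0=y(u)$ and
\begin{equation}\label{rho0}
 \rho_0=\frac{y(u)-y(v)}{u-v}=-\omega(v)-\frac{\omega(u)^2-\kappa^2}{\omega(u)+\omega(v)}<0 .
\end{equation}
The second equation is checked in the variable $\omega=\omega(u)$, where $-2y\,\partial_u=(\omega^2-\kappa^2)\partial_\omega$ and $b=2\omega^2+\omega(v)^2-2\kappa^2$.

In degree $n\ge1$, the first equation gives $\partial_u(yP_n)$ in terms of lower degrees, and so determines a smooth $P_n$. The second then prescribes $(y\partial_u+\rho_0)\rho_n$. A smooth positive integrating factor reduces it to the form $(u-q)X_u+\nu X=B$, with $B$ smooth and $\nu=\omega(v)/\kappa>0$. The only solution bounded near $u=q$ is
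\[
 X(u)=\int_0^1s^{\nu-1}B(q+s(u-q))\,ds,
\]
and it is smooth on $\Omega$. This constructs $P$ and $\rho$.

Define $Q=P-(u-v)\rho$, and define $F$ by its first expression in \eqref{S}. The first equation of \eqref{lax} then reads $kP_\tau=F_u$. Set
\[
 c=2P\rho-(u-v)\rho^2+h\rho_u+k\rho_v-U[u,v],\qquad d=hQ_u-kP_v .
\]
We claim that $c=d=0$. We use the rules
\[
 \Lo(fg)=f\Lo g+g\Lo f-2hf_ug_u,\qquad
 \Lo(\partial f)=\partial(\Lo f)+2(\partial P)f_u\quad(\partial=\partial_u,\partial_v).
\]
They give $\Lo Q=c-k\rho_v$. Apply $h\partial_u$ to this, and subtract $k\partial_v$ of the first equation of \eqref{lax}. The result is
\begin{equation}\label{deq}
 kd_\tau=\partial_u(2Pd+hd_u+hc).
\end{equation}
The same rules give
\begin{align*}
 \Lo(2P\rho)&=2P(\rho^2-b)-2\rho U'(u)-2h\rho\rho_u-4hP_u\rho_u,\\
 \Lo((u-v)\rho^2)&=2(u-v)\{\rho(\rho^2-b)-h\rho_u^2\}-2P\rho^2-4h\rho\rho_u,\\
 \Lo(h\rho_u+k\rho_v)&=2\rho(h\rho_u+k\rho_v)+2\rho_u(hP_u+kP_v)-\tfrac23(2h+k),\\
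 \Lo\,U[u,v]&=-2Pb-\tfrac23(2h+k),
\end{align*}
and therefore
\begin{equation}\label{ceq}
 \Lo c=2\rho c-2\rho_ud .
\end{equation}
Suppose that $c$ and $d$ vanish in degrees below $n$. By \eqref{deq}, $\partial_u(yd_n)=0$, so $d_n=0$. By \eqref{ceq}, $(y\partial_u+\rho_0)c_n=0$, so $c_n=0$. This proves the claim.

The two expressions for $F$ in \eqref{S} differ by $(u-v)c+hd=0$. Finally, multiply $\Lo Q=-k\rho_v$ by $h$, substitute $hQ_u=kP_v$, and cancel $k$. This yields $hQ_\tau=2PP_v+hP_{uv}-h\rho_v=F_v$.
\end{proof}

\begin{lem}\label{lim}
For any series as in Lemma~\ref{sys}, $\frac32F_\tau\to w(h,k)$ as $\min(u,v)\to\infty$.
\end{lem}

\begin{proof}
Let $S^{\alpha,\beta}$ be the class of smooth functions $f$ on $\Omega$ such that
\[
 (u\partial_u)^i(v\partial_v)^j\partial_\tau^lf=O(u^\alpha v^\beta)
\]
for all $i,j,l$, locally uniformly in $\tau$. Derivatives preserve these classes, and exponents add under multiplication. Moreover:
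\begin{itemize}
 \item[(a)] $\int_q^u$ maps $S^{-3/2,\beta}$ into $S^{0,\beta}$, and $S^{0,\beta}$ into $S^{1,\beta}$;
 \item[(b)] for $\alpha\ge0$, the map $f\mapsto(f-f|_{u=q})/y(u)$ sends $S^{\alpha,\beta}$ into $S^{\alpha-3/2,\beta}$;
 \item[(c)] the map $f\mapsto(f(u,v)-f(v,v))/(u-v)$ sends $S^{0,0}$ into $S^{0,-1}$.
\end{itemize}
For (b) near $u=q$, and for (c) where $1/2\le u/v\le2$, write the divided difference as an average of $f_u$. Elsewhere estimate the quotient directly, using $|u-v|\ge\max(u,v)/2$ in (c).

We have $y_\tau=1/(3\omega)\in S^{0,0}$ and $y_u\in S^{1,0}$. Induction in \eqref{QP}, using (a) and (b), shows that $R_n\in S^{0,0}$ for $n\ge1$.

At $h=0$, the series $P$ solves \eqref{QP}. By uniqueness, $P=R+hf$ for some series $f$. Then $F=\E+he$, where
\begin{equation}\label{ef}
 e=2Rf+hf^2+hf_u-\rho,\qquad e_u=kf_\tau,\qquad Q_u=kf_v .
\end{equation}
In degree zero, $e_0=2yf_0-\rho_0$ is independent of $u$. By \eqref{rho0}, $e_0=\omega(v)$ and $f_0=\partial_u\Phi_0$, where $\Phi_0=\log(\omega(u)+\omega(v))$. The three first derivatives of $\Phi_0$ lie in $S^{0,-1/2}$.

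Let $n\ge1$, and suppose that for every $i<n$ we have $f_i=\partial_u\Phi_i$, where the three first derivatives of $\Phi_i$ lie in $S^{0,-1/2}$. By \eqref{ef}, $P_n-Q_n$ differs from
\[
 R_n+hf_{n-1}-k\,\partial_v\Phi_{n-1}\in S^{0,0}
\]
by a function of $(v,\tau)$. It vanishes at $u=v$, so (c) gives $\rho_n\in S^{0,-1}$. Consequently $B:=e_n-2yf_n$ lies in $S^{0,-1/2}$. By \eqref{ef} again, $2yf_n+B-k\,\partial_\tau\Phi_{n-1}$ is independent of $u$. Hence $f_n\in S^{-3/2,-1/2}$ by (b), and $e_n\in S^{0,-1/2}$. By (a), $\Phi_n=\int_q^uf_n$ lies in $S^{0,-1/2}$, which closes the induction.

Since $\partial_\tau e_0=O(v^{-1/2})$ as well, every coefficient of $F_\tau-\E_\tau=he_\tau$ is $O(v^{-1/2})$ uniformly in $u$. Theorem~\ref{mom} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
The system \eqref{S} is unchanged when $(u,h,P)$ and $(v,k,Q)$ are interchanged. Lemma~\ref{lim} therefore identifies the limit of $\frac32F_\tau$ both with $w(h,k)$ and with $w(k,h)$. Thus $\ex[A^jD^\ell]=\ex[A^\ell D^j]$ for all $j,\ell$. In particular $D$, like $A$, has all exponential moments. The mixed moments then determine the law of $(A,D)$, and (ii) follows.
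\end{proof}

In the trace formula of \cite{gs}, the values $\beta=1$ and $\beta=4$ correspond to doubling one of the two terms on the left of \eqref{GS}. The same operation is meaningful for the snake. By \cite{bc}, the number of rooted maps with $n$ edges on the closed orientable surface of Euler characteristic $2-2g$ is asymptotic to $t_g\,n^{5(g-1)/2}12^n$. On the non-orientable surface the same holds with a constant $p_g$. We set $p_0=0$, and $t_g=0$ if $g$ is not an integer.

\begin{prop}\label{maps}
For $g=0,\frac12,1,\frac32,\dots$,
\[
 t_g=\frac2{\sqrt\pi}\,\frac{\ex[(A-D)^{2g}]}{(3\sqrt2)^g\,(2g)!},\qquad
 t_g+p_g=\frac2{\sqrt\pi}\,\frac{\ex[(2A-D)^{2g}]}{(3\sqrt2)^g\,(2g)!}.
\]
\end{prop}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{main}(i). Let $s=s(\tau)$ be the series in $h$ determined by
\[
 s^2-2hs_\tau=2z,\qquad s_0=\kappa,
\]
and put $\theta=\chi-s$. Its constant term $-(\omega+\kappa)$ does not vanish. From $c_u=0$ and \eqref{chi},
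\[
 2\tilde R\chi_u+h\chi_{uu}=\tfrac23(2u+z)-\chi^2=\chi^2-s^2-2h\theta_\tau .
\]
Hence, by \eqref{Rt}, the series $\bar R=\tilde R+h\theta_u/\theta$ satisfies
\[
 \bar R^2+h\bar R_u-U=H+hs+2h\chi-2h^2\theta_\tau/\theta .
\]
The $u$-derivative of the right-hand side is $-2h\bar R_\tau$. So $\bar R$ is the solution of \eqref{QP} for $k=-2h$. As $u\to\infty$, the series $1/\theta$ tends to zero while $\theta_\tau$ and $\theta_{\tau\tau}$ stay bounded. Theorem~\ref{mom} gives
\begin{equation}\label{b1}
 w(h,-2h)=z+\tfrac32hs_\tau .
\end{equation}

Let $\mathfrak u=\sum_{n\ge0}\mathfrak u_n\tau^{(1-5n)/2}$ and $\mathfrak v=\sum_{n\ge0}\mathfrak v_n\tau^{(1-5n)/4}$ be the formal solutions of
\[
 \mathfrak u^2-\tfrac16\mathfrak u''=\tau,\qquad 2\mathfrak v'-\mathfrak v^2+3\mathfrak u=0,\qquad
 \mathfrak u_0=1,\quad \mathfrak v_0=-\sqrt3 .
\]
It is known that, for integer $g\ge0$ and for $g\ge\frac12$ respectively,
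\[
 t_g=-\frac{\mathfrak u_g}{2^{g-2}\,\Gamma(\frac{5g-1}2)},\qquad
 p_g=\frac{\mathfrak v_{2g-1}}{2^{g-2}\,\Gamma(\frac{5g-3}2)} .
\]
For the first formula see \cite{bgr,glm}. The second was conjectured in \cite{gm} and proved in \cite{car}. Thus the coefficients of $\tau^{(1-5g)/2}$ in $\mathfrak u$ and in $\mathfrak u+\mathfrak v'$ are $-2^{g-2}\Gamma(\frac{5g-1}2)$ times $t_g$ and $t_g+p_g$, respectively.

In $z$ and $s$, distinct powers of $h$ multiply distinct powers of $\tau$, so we may substitute $h=-2^{1/2}3^{-3/4}$. Then $z=\mathfrak u/\sqrt3$ by \eqref{PI}, and $s=h\mathfrak v$. The series \eqref{b2} and \eqref{b1} become $\mathfrak u/\sqrt3$ and $(\mathfrak u+\mathfrak v')/\sqrt3$. On the other hand, by \eqref{w} the coefficient of $\tau^{(1-5g)/2}$ in $\sqrt3\,w$ is
\[
 -\frac{\Gamma(\frac{5g-1}2)}{2\sqrt\pi\,(2g)!}\Bigl(\frac{\sqrt2}3\Bigr)^g\ex[Y^{2g}],
\]
with $Y=A-D$ in the first case and $Y=2A-D$ in the second. Comparing coefficients proves both formulas.
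\end{proof}

\begin{rem}
(1) The second moments computed in Section~2 give $t_1=1/24$ and $p_1=1/2$, in agreement with the known values. A different representation of $t_g$, through the integral of the cubed occupation density of $Z$, is due to Chapuy \cite{cha}.

(2) Our proof of Theorem~\ref{main} goes through moments and is not pathwise. We do not know a transformation of the snake that explains either identity in the way that Jeulin's identity explains \eqref{GS} in \cite{har}.
\end{rem}

\end{document}
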